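# The Complexity of Avoiding Dominated Actions in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside two-player zero-sum games, Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium. Gibson proposed a substitute guarantee: CFR avoids iteratively strictly dominated actions in the limit, provided that the opponents keep reaching the relevant information sets. We ask whether an efficient algorithm can keep such actions off the path of play without this proviso.

It can, for any number of players, if private information is dealt only at the start and all actions are observed, as in Texas Hold'em. Polynomially many runs of CFR on restricted trees then give profiles that have small regret in the full game and whose play contains no iteratively dominated action. For general three-player games with perfect recall, a randomized polynomial-time algorithm that finds even one such play exists if and only if NP = RP. Moreover, the task does not reduce to computing approximate Nash equilibria unless the polynomial hierarchy collapses. For two players, we prove NP-hardness under randomized quasi-polynomial reductions.

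## 1 Introduction

CFR (Zinkevich et al. 2008) solves two-player zero-sum games by self-play, and it also produces strong agents for poker with more players. To explain this, Gibson (2012; 2013) defined strictly dominated actions and showed that CFR eventually stops playing iteratively dominated ones. Brown and Sandholm (2019) point to this property in describing their six-player agent.

The guarantee has two gaps. It gives no polynomial bound on the number of iterations. It also assumes that the opponents reach the information sets in the chain of removals on a constant fraction of iterations. When they do not, CFR can play an iteratively dominated action forever, even as its first move.

Earlier work leaves these gaps open. In normal-form games, iterated strict dominance takes polynomial time (Conitzer and Sandholm 2005). Standard no-regret learners can be exponentially slow to carry it out (Wu, Xu, and Yao 2021), but Wang et al. (2023) efficiently learn approximate coarse correlated equilibria that respect it. These algorithms do not transfer to game trees, whose normal forms are exponentially large. Ganzfried (2025) identifies dominated actions in polynomial time when there are two players and the acting player has no later decision.

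In this paper, we close both gaps, on the path of play, for games with the information structure of Hold'em. Our algorithm never tests an action for domination, and could not afford to, since deciding which actions survive is NP-hard in these games. We then show that the gaps cannot both be closed in general unless NP = RP. Approximate Nash equilibria and exact normal-form correlated equilibria of extensive-form games can be computed in PPAD (Etessami 2021; Cheval et al. 2026). Avoiding dominated actions was meant as a more modest goal than equilibrium, yet it is NP-hard under randomized reductions.

## 2 Background

A game $\Gamma$ is an explicitly given finite tree with perfect recall, positive rational chance probabilities, and rational utilities in $[-1,1]$. We regard actions at different information sets as distinct, and write $N$ for the total number of the players' actions. The **counterfactual value** of player $i$'s information set $I$ under a profile $\sigma$ is

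$$v_i(I,\sigma)=\sum_{h\in I}\pi^\sigma_{-i}(h)\sum_{z}\pi^\sigma(h,z)\,u_i(z).$$

Here $\pi^\sigma_{-i}(h)$ is the contribution of chance and the opponents to the probability of $h$, and $\pi^\sigma(h,z)$ is the probability of continuing from $h$ to the terminal history $z$. The profile **reaches** $I$ if $\pi^\sigma_{-i}(h)>0$ for some $h\in I$.

Player $i$'s **average regret** over $\sigma^1,\dots,\sigma^T$ is $\max_{\sigma_i'}\frac1T\sum_t\big(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\big)$. CFR keeps it at most $2N^{3/2}/\sqrt T$ for every player (Zinkevich et al. 2008, Theorem 4).

Following Gibson, an action $a$ at $I$ is **strictly dominated** if some strategy $\sigma_i'$ satisfies

$$v_i(I,\sigma_{(I\to a)})<v_i\big(I,(\sigma_i',\sigma_{-i})\big)\quad\text{for every }\sigma\text{ that reaches }I.\tag{1}$$

The profile $\sigma_{(I\to a)}$ plays $a$ at $I$ and follows $\sigma$ elsewhere. By multilinearity, it is enough to check pure $\sigma$.

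Removing $a$ deletes all histories that contain it, along with any information set that becomes empty. An action is **iteratively strictly dominated** if it is strictly dominated in a game obtained by successive removals of strictly dominated actions (Gibson 2013). Removals change what later players can believe about earlier moves, so they capture a form of forward induction (Cho and Kreps 1987; Shimoji and Watson 1998).

A game has **observable actions** if it has the following form. Chance first deals each player a private type, from any joint distribution. Play then proceeds in stages. In each stage, the players and chance act simultaneously, and all of their actions are then revealed. An information set thus consists of a player's type and the public record of earlier stages. A player who is not on turn has a single action, and chance's probabilities may depend on the deal. Normal-form games, Bayesian games, signaling games, and Hold'em all have this form.

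## 3 Theoretical Analysis

We first check that the goal is well defined.

**Proposition 1** *If strictly dominated actions are removed until none remains, the resulting game does not depend on the order of removal.*

**Definition 1** *A history **survives** if it belongs to this final game. Equivalently, it contains no iteratively strictly dominated action.*

CFR's play need not survive, even with observable actions. Let player 1 be strong with probability $1/3$ and weak otherwise. Each type either folds, for utility 0, or bets. After a bet, player 2 guesses the type and earns 1 if correct. A weak bettor earns $-1$. A strong bettor earns $1$ if guessed correctly and $-2$ if not.

The weak bet is removed first, then the guess "weak," and then the strong fold. However, after one uniform iteration of CFR, both types fold and player 2 guesses "weak." Player 2's regrets never change again, so the strong type folds forever. Our first theorem repairs this in every game with observable actions.

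**Theorem 1** *Given $\epsilon>0$ and a game $\Gamma$ with observable actions and any number of players, one can compute, in $\mathrm{poly}(|\Gamma|,1/\epsilon)$ arithmetic operations, profiles $\sigma^1,\dots,\sigma^T$ such that:*

*(a) every player's average regret in $\Gamma$ is at most $\epsilon$;*

*(b) if each player $i$ uses any mixture of $\sigma_i^1,\dots,\sigma_i^T$, then every history with positive probability survives.*

*A pure profile whose play survives can be found in polynomial time.*

Part (a) is CFR's usual guarantee: the iterates form an $\epsilon$-coarse correlated equilibrium. Part (b) covers both the current and the average profile. It is exact, and the running time does not depend on the margins of domination or on any reach probability.

In general games, even the first move is hard to get right.

**Theorem 2** *From a 3CNF formula $\varphi$, one can construct in polynomial time a three-player game of constant depth whose root has two actions, In and Out, such that:*

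*(a) if $\varphi$ is unsatisfiable, then In is iteratively strictly dominated;*

*(b) if $\varphi$ has exactly one satisfying assignment, then Out is iteratively strictly dominated.*

*Three rounds of removal suffice. Conditional on reaching its information set, each removed action loses at least an absolute constant. A two-player game with the same properties can be constructed in time $2^{\mathrm{polylog}|\varphi|}$.*

**Corollary 1** *Consider the problem of finding a surviving terminal history.*

*(a) For three-player games, it has a bounded-error randomized polynomial-time algorithm if and only if NP = RP.*

*(b) Unless the polynomial hierarchy collapses, the three-player problem cannot be solved in polynomial time with an oracle for a total NP search problem, such as a problem in PPAD.*

*(c) For two-player games, it has no polynomial-time algorithm unless all of NP has randomized quasi-polynomial-time algorithms.*

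Finally, Theorem 1 cannot be extended from the path of play to all surviving information sets unless P = NP.

**Proposition 2** *In three-player games with observable actions, deciding whether a history survives is NP-hard. Unless P = NP, no polynomial-time algorithm can take an information set of the final game and return one of its remaining actions.*

### 3.1 Order of removal

*Proof of Proposition 1.* We use Newman's lemma, as Apt (2004) does for normal-form games. Chen and Micali (2013) prove a related result for strategies in extensive-form games.

Let distinct actions $a$ at $I$ and $b$ at $J$ be strictly dominated in a game $G$, by $\sigma_i'$ and $\tau$ respectively. We may assume that $\tau$ does not play $b$. Indeed, by (1), any part of $\tau$ that plays $b$ is worse than $\tau$ whenever $J$ is reached. The remaining part therefore has positive weight and is at least as good as $\tau$.

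Suppose that $I$ is still present in $G-b$. If $J$ belongs to player $i$ and equals or follows $I$, change $\sigma_i'$ so that, whenever it would play $b$, it follows $\tau$ from $J$ onward instead. This does not lower its value at $I$ against any opponents. Otherwise, $\sigma_i'$ has no use for $b$ from $I$ onward. In both cases, a strategy of $G-b$ dominates $a$.

Hence $G-a$ and $G-b$ each lead, in at most one step, to the game with both actions deleted. Newman's lemma states that a terminating process in which any two single steps can be rejoined has a unique final state. ∎

### 3.2 Games with observable actions

In this subsection, histories are taken between stages. Fix a complete sequence of single removals $\Gamma=\Gamma_0,\Gamma_1,\dots$, which has fewer than $N$ steps. The **rank** $r(a)$ is $j$ if $a$ is the action removed from $\Gamma_j$, and $N$ if $a$ is never the removed action. Every information set has an action of rank $N$.

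Let $r(h)$ be the least rank of a player's action in $h$, and let $r_i(h)$ be the least rank of player $i$'s actions in $h$. Empty minima equal $N$. Then $h$ belongs to $\Gamma_j$ exactly when $r(h)\ge j$, and $h$ survives exactly when $r(h)=N$. The algorithm does not know the ranks.

A **rule** $f$ selects an available action $f_i(h)$ for each player $i$ at each nonterminal history $h$. It may select different actions at different histories of one information set. It is **$k$-safe** if

$$r(f_i(h))\ge\min\{k,r(h)\}\quad\text{for all }i,h.$$

We use a rule to fill in a belief about the opponents. Fix player $i$ and one of that player's types. Suppose that nonempty sets of **allowed** actions are given at some of the opponents' information sets. Call a history **relevant** if player $i$ has the fixed type and all opponents' actions in it are allowed.

To **complete** the allowed sets, visit the opponents' remaining information sets in order of stage. If such a set contains a relevant history, pick one, and allow only the action that $f$ selects for the set's owner at that history. Otherwise, allow one arbitrary action.

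**Lemma 1** *Let $f$ be $k$-safe, and let $m\le k$ with $m<N$. Let $I$ be an information set of the fixed type of player $i$. Suppose that player $i$'s actions leading to $I$, and all initially allowed actions, have rank at least $m$. Let $\rho$ be a distribution over pure opponent profiles that use the completed allowed sets, and suppose that $\rho$ reaches $I$. If a pure strategy $s_i$ maximizes the expected counterfactual value at $I$ against $\rho$, then every action that it takes with positive probability from $I$ onward has rank greater than $m$.*

*Proof.* We first show by induction on the stage that

$$\text{every allowed action at a relevant history }g\text{ has rank at least }\min\{m,r_i(g)\}.\tag{2}$$

This is clear for initially allowed actions. Any other allowed action at $g$ was selected by $f$ at a relevant history $g'$ in the same information set. The histories $g$ and $g'$ have the same public record and the same type for player $i$, so $r_i(g')=r_i(g)$. By induction, $r(g')\ge\min\{m,r_i(g')\}$. Since $f$ is $k$-safe, (2) follows.

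Among the actions in the statement, let $a$, at $I'$, have the least rank $j$. Suppose that $j\le m$. Then some $\sigma_i'$ dominates $a$ in $\Gamma_j$. For $s_{-i}$ in the support of $\rho$, turn $(s_i,s_{-i})$ into a profile of $\Gamma_j$ by replacing every action of rank below $j$.

Consider a history consistent with $s_{-i}$ that either precedes $I'$ or continues from $I'$ under $s_i$ or $\sigma_i'$. Player $i$'s actions along these histories have rank at least $j$. By (2), no opponent's action at such a history is replaced. The replacement therefore changes neither the histories reached in $I'$ nor the values of $s_i$ and $\sigma_i'$ there.

By (1), $\sigma_i'$ is strictly better than $s_i$ at $I'$ against each $s_{-i}$ in the support that reaches $I'$. At least one does. Switching to $\sigma_i'$ at $I'$ thus improves on $s_i$ at $I$, a contradiction. ∎

**Lemma 2** *An $N$-safe rule can be computed in polynomial time.*

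*Proof.* Every rule is $0$-safe. Given a $k$-safe rule $f$ with $k<N$, define $f_i'(h)$ as follows. Let $I$ be player $i$'s information set at $h$. At each opponent information set passed on the way to $h$, allow only the action taken in $h$. Complete the allowed sets, which gives a pure opponent profile that reaches $I$. Let $f_i'(h)$ be the action at $I$ of a best response from $I$ onward.

Lemma 1 with $m=\min\{k,r(h)\}$ gives $r(f_i'(h))\ge m+1$. So $f'$ is $(k+1)$-safe. We repeat this $N$ times, with one best-response computation per player and history each time. ∎

Lemma 2 extends the iterated best responses that Wang et al. (2023) use in normal-form games. We now grow a restricted game, as double oracle methods do (Bošanský et al. 2014; McAleer et al. 2021). Those methods add a profitable deviation at once. Here a profitable deviation may be iteratively dominated, so we use it only to improve a lower bound on some rank.

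*Proof of Theorem 1.* Let $f$ be $N$-safe. We maintain integer bounds $\ell(a)\le r(a)$, initially zero. Let $\ell(h)$ be the least bound along $h$, or $N$ if no player has acted. Let $G_k$ consist of the histories with $\ell(h)\ge k$. Repeat the following steps.

1. Visit the nonterminal histories $h$ in order of stage. For each player $i$, raise $\ell(f_i(h))$ to at least $\ell(h)$.
2. Run CFR on $G_N$ for $T=\lceil4N^3/\epsilon^2\rceil$ iterations. Extend the iterates $\sigma^t$ to $\Gamma$ by playing a fixed action of largest bound at each information set that does not meet $G_N$.
3. For each player $i$, each first-stage information set $I$ of that player, and each $k\le N$, compute
$$V_k(I)=\max_{s_i}\frac1T\sum_t v_i\big(I,(s_i,\sigma^t_{-i})\big),$$
where $s_i$ must use actions of bound at least $k$ at information sets that meet $G_k$. If $V_0(I)=V_N(I)$ for every such $I$, output the iterates.
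4. Otherwise, choose $I$, of player $i$, and $k<N$ with $V_k(I)>V_{k+1}(I)$. At opponent information sets that meet $G_k$, allow the actions of bound at least $k$. Complete the allowed sets for the type of $I$. Let $\rho$ choose $t$ uniformly, follow $\sigma^t_{-i}$ at information sets that meet $G_k$, and play the single allowed action elsewhere. Compute a pure best response to $\rho$ from $I$. For each action that it takes with positive probability, raise the bound to at least $k+1$.

Step 1 preserves $\ell\le r$ because $f$ is $N$-safe. After it, every player has an action of bound at least $k$ at every nonterminal history of $G_k$. So $G_k$ is a game, and each $\sigma^t$ uses only such actions there. In particular, $\rho$ uses only allowed actions, and step 4 preserves $\ell\le r$ by Lemma 1.

Step 4 strictly raises some bound. A strategy attaining $V_k(I)$ keeps play inside $G_k$, where $\rho$ agrees with the iterates. The best response therefore earns at least $V_k(I)$. If all the actions that it takes already had bound at least $k+1$, it would keep play inside $G_{k+1}$ and earn at most $V_{k+1}(I)$, a contradiction. The algorithm thus stops within $N^2+1$ passes.

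When it stops, summing $V_0(I)=V_N(I)$ over a player's types shows that the player's regret in $\Gamma$ equals the regret in $G_N$. This gives (a). Mixtures of the iterates keep play inside $G_N$, and all histories of $G_N$ survive. This gives (b). For the last claim, perform step 1 once and choose an action of largest bound everywhere. ∎

*Proof of Proposition 2.* We use a standard coloring test for two cooperating players (compare Chu and Halpern 2001). Take two graphs on the same $v$ vertices. Chance deals player 1 a uniform index $c\in\{1,2\}$, and deals players 2 and 3 independent uniform vertices. In the first stage, players 2 and 3 each name one of three colors, while player 1 chooses In or Out.

Out pays player 1 the amount $1-1/(2v^2)$. In pays 0 if the vertices are equal and the colors differ, or if the vertices are adjacent in graph $c$ and the colors agree. Otherwise, In pays 1. After In, player 2 guesses $c$ and earns 1 if correct. All other utilities are 0.

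In is dominated for type $c$ exactly when graph $c$ is not 3-colorable. Colors do not affect the utilities of those who name them and are never removed. Taking two equal graphs proves the first claim.

If exactly one graph is 3-colorable, then player 2's information sets after In remain in the final game, and the only remaining guess names that graph. A polynomial-time algorithm that selects the positive instance from any such pair for an NP-complete problem implies P = NP (Selman 1979). ∎

### 3.3 From proof checking to domination

For the rest of the proof of Theorem 2, $\varphi$ has at most one satisfying assignment. Put $\delta=2^{-11}$.

Player 1 will claim one symbol of an encoding of that assignment, and the other players will be paid for guessing the claim. Their guesses also serve as the proof against which the claim is checked. False claims fail against every proof, so they are dominated. Once they are removed, false guesses are dominated as well. The remaining guesses reveal enough of the correct proof to make true claims profitable.

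**Definition 2** *An **audit** for $\varphi$ has a set $X$ of positions and an alphabet $\Sigma$. A **claim** is a pair $(x,\alpha)\in X\times\Sigma$. If $\varphi$ is satisfiable, exactly one claim per position is designated true. Otherwise, all claims are false.*

*Given $x$, chance draws a question for player 1, some hidden data, and a **pool** for each other player. A pool is an unordered set of at most four positions that contains $x$. Player 1, knowing the claim and the question, sends a message. Each other player, seeing only their own pool, orders it and assigns a value to each member. The claim, draw, message, and values determine whether the audit passes. We require three properties.*

- ***Soundness.** A false claim passes with probability at most $\delta/6$ under all strategies.*
- ***Completeness.** For a true claim, player 1 can answer so that the audit passes whenever all assigned values are true.*
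- ***Visibility.** If $x$ is uniform, then under all rules for ordering pools, $x$ comes last in every pool with probability at least $\delta$.*

An audit defines a game, which can be built without knowing which claims are true. Player 1 chooses Out, for utility $\delta/3$, or In. After In, chance privately deals player 1 a uniform $x\in X$. Player 1 then quits, for utility 0, or privately chooses a value $\alpha$. Chance makes the audit's draw, and player 1 privately sends a message.

Each other player then guesses claims about distinct positions of their pool, one at a time, and is stopped upon naming the position $x$. Such a player sees only their pool and their own guesses. They earn $5^{-j}$ if their $j$th guess is $(x,\alpha)$, and 0 in all other cases. Player 1 earns $1-\delta/3$ if $x$ is named last in every pool and the audit passes, and $-\delta/3$ otherwise. This game has perfect recall and constant depth.

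**Lemma 3** *This game has properties (a) and (b) of Theorem 2, with three rounds of removal and constant margins.*

*Proof.* All values below are conditional on reaching the information set. By soundness, a false claim earns at most $-\delta/6$, so quitting dominates it. Remove all false claims. If $\varphi$ is unsatisfiable, In now earns 0 and is dominated by Out.

Otherwise, consider an information set at which a player makes a $j$th guess. In each of its histories, player 1 has made a true claim about one of at most four positions not yet named. Guessing uniformly among those true claims earns at least $5^{-j}/4$. A false guess earns at most $5^{-j-1}$, however the player continues. Remove all false guesses.

A pure strategy for a guesser now determines an order on each pool, completed arbitrarily where necessary, and it names only true values. By visibility and completeness, playing In and making true claims earns at least $2\delta/3$ against every remaining profile. Hence Out is dominated. ∎

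### 3.4 A canonical encoding

An audit must be able to check any one symbol of its own proof. So each assignment needs exactly one valid encoding, as in the canonical proofs of Goldreich and Sudan (2006). We adapt the algebraic proofs of Arora et al. (1998) and the manifold tests of Moshkovitz and Raz (2010) and Dinur and Harsha (2013).

We import one result. The **line agreement** of a table $U:\mathbb F^m\to\mathbb F$ is the average, over all lines, of the largest fraction of the line on which $U$ agrees with a univariate polynomial of degree at most $d$.

**Low-degree test** (Arora and Sudan 2003). *There is an absolute constant $c$ with the following property. If $0<\eta<1$, $|\mathbb F|\ge(2md/\eta)^c$, and $U$ has line agreement at least $\eta$, then $U$ agrees with some polynomial of total degree at most $d$ on at least an $(\eta/2)^c$ fraction of $\mathbb F^m$.*

In this subsection, $\psi$ is any 3CNF formula of size $n$, and $k=O(\log n)$ is a parameter. Set

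$$h=\max\{9,\lceil\log n\rceil\},\quad l=\lceil\log n/\log h\rceil,\quad m=3l+2,\quad d=3mh,\quad D=d(d+k).$$

Let $\mathbb F=\mathbb F_q$, where $q$ is the least prime above $D^C$ for a large constant $C$. Then $q=\mathrm{polylog}\,n$ and $q^m=\mathrm{poly}(n)$.

**The encoding.** Let $H=\{0,\dots,h-1\}$. Index the variables of $\psi$ by $H^l$, adding clauses that force unused variables to 0. For $z=(z^1,z^2,z^3,b)\in H^{3l+1}$, define a polynomial $\Psi(z;Y_1,Y_2,Y_3)$ of degree at most three in $Y$ as follows.

- Eight values of $b$ stand for sign patterns. If $\psi$ has the clause on $z^1,z^2,z^3$ with pattern $b$, then $\Psi$ is the product of the three factors $Y_j$ or $1-Y_j$ that vanishes when the clause holds.
- For a ninth value of $b$, $\Psi=Y_1(Y_1-1)$.
- In all other cases, $\Psi=0$.

Extend $\Psi$ to all $z\in\mathbb F^{m-1}$ by interpolation, with degree below $h$ in each coordinate.

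For a function $P(e,z)$ on $\mathbb F\times\mathbb F^{m-1}$, write $P_e=P(e,\cdot)$. Let $E_j$ replace a function of $z$ by its Lagrange interpolation in the $j$th coordinate from the nodes $H$. Consider these identities:

1. $P$ equals its interpolation in $e$ from the nodes $0,\dots,m$.
2. $P_0(z)=P_0(z^1,0)$, and $P_0=E_jP_0$ for $j\le l$.
3. $P_1(z)=\Psi\big(z;P_0(z^1,0),P_0(z^2,0),P_0(z^3,0)\big)$.
4. $P_{j+1}=E_jP_j$ for $1\le j<m$, and $P_m=0$.

By identity 2, $P_0$ is the interpolation of some $w:H^l\to\mathbb F$. The other identities then determine $P$. Since $P_m$ interpolates $P_1$ from $H^{m-1}$, it is zero exactly when $w$ is Boolean and satisfies $\psi$. So there is exactly one solution $P^w$ for each satisfying assignment $w$, and there are no others. Each bit of $w$ is the value of $P^w$ at a fixed point.

The operators $E_j$ do not raise total degree, so $\deg P^w\le2mh+m\le d$. The **check at** $u\in\mathbb F^m$ evaluates all the identities at $u$, and it reads at most $d$ values of $P$. When $\deg P\le d$, each identity has degree at most $4d$. Hence a polynomial of degree at most $d$ that is not an encoding passes the check at no more than a $4d/q$ fraction of points.

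**Surfaces and labels.** Fix a list of at most $k$ **marked** points in $\mathbb F^m$. A **surface** is a tuple $M=(u,a_1,a_2,a_3)\in(\mathbb F^m)^4$. Let $\gamma$ be the curve of least degree that visits, at parameters $1,2,\dots$, the points read by the check at $u$ and then the marked points. We also write $M$ for the map

$$M(s,t)=\gamma(s)+t_1a_1+t_2a_2+t_3a_3,\qquad s\in\mathbb F,\ t\in\mathbb F^3.$$

A **label** of $M$ is a polynomial $g(s,t)$, of total degree at most $D$ and degree at most $d$ in $t$, whose values $g(1,0),g(2,0),\dots$ pass the check at $u$. A label also asserts a value for each marked point. It takes $\mathrm{polylog}\,n$ bits to write down, and $P^w\circ M$ is always a label.

Let $R=\mathbb F\times(\mathbb F^3\setminus\{0\})$. We use three elementary facts.

- Distinct polynomials of degree at most $D$ agree on at most a $2D/q$ fraction of $R$.
- For uniform $M$, the images of parameters whose $t$-parts are linearly independent are uniform, mutually independent, and independent of $u$.
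- A fixed nonzero vector in $\mathbb F^3$ and two uniform vectors, or two uniform nonzero vectors, are linearly independent with probability at least $1-2/q$.

**Lemma 4** *For every $\eta\in(0,1)$, there is a constant $L$ such that the following holds for all large enough $C$. Every table $U:\mathbb F^m\to\mathbb F$ has a list $W(U)$ of at most $L$ satisfying assignments of $\psi$ such that, for any marked points and any choice of a label $g_M$ for each surface,*

$$\Pr_{M,\ \tau\in R}\Big[g_M(\tau)=U(M(\tau))\ \text{ and }\ g_M\ne P^w\circ M\text{ for all }w\in W(U)\Big]\le\eta.$$

*The same holds when $M$ is conditioned on $M(\tau_0)=p_0$, for any fixed $\tau_0\in R$ and $p_0\in\mathbb F^m$.*

*Proof.* Let $\theta=\frac12(\eta/4)^c$ and $L=\lceil2/\theta\rceil$. Call a polynomial of degree at most $d$ *popular* if it agrees with $U$ on at least a $\theta$ fraction of points. There are fewer than $L$ popular polynomials, since $L$ of their agreement sets would cover a fraction of at least $L\theta-L^2d/q>1$. Let $W(U)$ contain each $w$ for which $P^w$ is popular.

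Form $U'$ from $U$ by changing the value to $p_1^{d+1}$ at every point $p$ where $U$ agrees with a popular polynomial. Every polynomial of degree at most $d$ agrees with $U'$ on less than a $\theta+(d+1)/q<2\theta$ fraction of points. By the low-degree test, $U'$ has line agreement below $\eta/2$.

If the event in the lemma occurs, then one of three things happens.

First, some popular $Q$ may have $g_M(\tau)=Q(M(\tau))$ although $g_M\neq Q\circ M$. This has probability at most $2LD/q$.

Second, $g_M$ may equal $Q\circ M$ for a popular $Q$ that is not an encoding. Then $Q$ passes the check at $u$. The point $u$ is uniform even under the conditioning, so this has probability at most $4Ld/q$.

Third, we may have $g_M(\tau)=U'(M(\tau))$. Up to statistical distance $q^{-3}$, we can draw $\tau=(s,t+\lambda t')$ with $s,t,t',\lambda$ uniform. With probability at least $1-2/q$, the vectors $t$, $t'$, and the $t$-part of $\tau_0$, if there is one, are linearly independent. In that case, the line $\lambda\mapsto M(s,t+\lambda t')$ has a uniform base point and an independent uniform direction. The restriction of $g_M$ to it has degree at most $d$ and is chosen independently of $\lambda$. So this event has probability at most $\eta/2+O(1/q)$.

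For large $C$, the three bounds sum to at most $\eta$. ∎

### 3.5 Two audits

Let $n=|\varphi|$, and let $w$ be the satisfying assignment if there is one.

**Two players.** Encode $\varphi$ with $k=1$ and $\eta=\delta/6$. Let $X=\mathbb F^m$ and $\Sigma=\mathbb F$, and let the true value at $x$ be $P^w(x)$. Given a claim $(x,\alpha)$, mark $x$ and show player 1 a uniform surface $M$. Player 1 must send a label $g$ that asserts $\alpha$ at $x$. Here and below, an invalid message fails the audit.

For a hidden uniform $\tau\in R$, player 2's pool is $\{x,M(\tau)\}$. The audit passes if the value assigned to $M(\tau)$ is $g(\tau)$.

Sending $P^w\circ M$ gives completeness. For fixed $x$, a pure strategy of player 2 is a table, and a valid label for a false claim differs from $P^w\circ M$. So Lemma 4 gives soundness. When $x$ is uniform, the two positions are independent and uniform, so $x$ comes last with probability at least $1/2$. The game has size $2^{\mathrm{polylog}\,n}$.

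**Three players.** Only the number of labels is superpolynomial above, so we encode the labels a second time. Related compositions appear in relaxed locally correctable codes (Gur, Ramnarayan, and Rothblum 2018). Our additional task is to keep each pool from revealing which position is player 1's.

Let $\eta=\delta/30$, and let $L$ be its constant from Lemma 4. The **outer** encoding is that of $\varphi$, with no marked points and error $\eta/L^2$. The symbols $q,m,D,R,P^w$ refer to it, and we denote its surfaces by $B$. We take its constant $C$ large enough that $q\ge2^{23}$ and $(2LD+2)/q\le\eta$.

For each $B$, a circuit of size $\mathrm{polylog}\,n$ checks that a list of coefficients is a label $g$ of $B$ and computes $g(\tau)$ for all $\tau\in R$. The constants in the check are computed in advance, in time $\mathrm{poly}(n)$. Introducing a variable for each gate gives a 3CNF formula $\varphi_B$. Its satisfying assignments correspond bijectively to the labels of $B$, and its variables include the binary digits of every $g(\tau)$. Pad these formulas to a common size $n'=\mathrm{polylog}\,n$ without adding solutions.

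The **inner** encoding is that of $\varphi_B$, with $k=2\lceil\log q\rceil+1$ and error $\eta$. Write $\Sigma$ for its field, $Y$ for its domain, and $P^{B,g}:Y\to\Sigma$ for the encoding of the label $g$. The positions are the pairs $(B,y)$ with $y\in Y$. The true value at $(B,y)$ is $P^{B,g}(y)$ for $g=P^w\circ B$.

Given a claim $(x,\alpha)$ with $x=(B_1,y_0)$, the audit runs as follows.

1. Chance draws independent uniform $\tau_1,\dots,\tau_4\in R$. It draws $B_2$ uniformly subject to $B_2(\tau_2)=B_1(\tau_1)$, and then $B_3$ uniformly subject to $B_3(\tau_4)=B_2(\tau_3)$.
2. For $j=1,2,3$, chance draws an independent uniform inner surface $M_j$ for $\varphi_{B_j}$. The marked points of $M_1$ are $y_0$ and the points holding the digits of $g(\tau_1)$. Those of $M_2$ hold the digits of $g(\tau_2)$ and $g(\tau_3)$. Those of $M_3$ hold the digits of $g(\tau_4)$.
3. Player 1 sees all of this and sends a label of each $M_j$. The labels must assert $\alpha$ at $y_0$, equal values for $\tau_1$ and $\tau_2$, and equal values for $\tau_3$ and $\tau_4$.
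4. Chance draws hidden independent uniform inner parameters $\omega_1,\omega_2,\omega_3$ with nonzero $t$-parts, and sets $y_j=M_j(\omega_j)$. It also draws a uniform $y_4\in Y$. The pools of players 2 and 3 are, respectively,
$$\{x,\ (B_1,y_1),\ (B_3,y_3),\ (B_3,y_4)\}\qquad\text{and}\qquad\{x,\ (B_2,y_2)\}.$$
5. The audit passes if, for $j=1,2,3$, the value assigned to $(B_j,y_j)$ equals the value of the $j$th label at $\omega_j$.

The points $y_1,\dots,y_4$ are uniform, mutually independent, and independent of step 1. There are $\mathrm{poly}(n)$ positions and chance outcomes. A message has $\mathrm{polylog}\,n'=o(\log n)$ bits. The game can therefore be built in polynomial time.

*Completeness.* Player 1 sends the restrictions to $M_1,M_2,M_3$ of the true inner encodings.

*Soundness.* Fix a false claim and pure strategies. As a function of $y_j$, the value assigned to $(B_j,y_j)$ is a table $U_j$. The table $U_1$ is determined by $(B_3,y_3,y_4)$, the table $U_2$ by $B_2$, and the table $U_3$ by $(B_3,y_1,y_4)$. Lemma 4 gives a list $W_j=W(U_j)$ of at most $L$ labels of $B_j$.

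For each $j$, condition on all draws except $(M_j,\omega_j)$ and apply Lemma 4. Outside an event of probability $3\eta$, passing implies that there are $g_j\in W_j$ with

$$P^{B_1,g_1}(y_0)=\alpha,\qquad g_1(\tau_1)=g_2(\tau_2),\qquad g_2(\tau_3)=g_3(\tau_4).\tag{3}$$

Now fix $y_1,\dots,y_4$, which does not affect step 1. Then $W_2$ depends only on $B_2$, while $W_1$ and $W_3$ depend only on $B_3$. We split the event (3) into two cases.

In the first case, $w$ exists and $g_2=P^w\circ B_2$. Then $g_1(\tau_1)=P^w(B_1(\tau_1))$. But $g_1\ne P^w\circ B_1$, because the claim is false. If the $t$-parts of $\tau_2$ and $\tau_3$ are linearly independent, then $B_3$ is uniform and independent of $\tau_1$. So this case has probability at most $2/q+2LD/q\le\eta$.

In the second case, $g_2$ is not the restriction to $B_2$ of an encoding. Fix $\tau_1$ and $\tau_2$. For each point $p\in\mathbb F^m$, draw in advance the pair $(B_3,\tau_4)$ to be used if $B_2(\tau_3)=p$. Also fix the indices of $g_2$ and $g_3$ in their lists. Then $p\mapsto g_3(\tau_4)$ is a table $U$, and $g_2$ is a function of $B_2$, with arbitrary choices where a list is too short. The last equation of (3) reads $g_2(\tau_3)=U(B_2(\tau_3))$. By the conditioned form of Lemma 4 for the outer encoding, this has probability at most $\eta/L^2$. There are at most $L^2$ pairs of indices.

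In total, a false claim passes with probability at most $5\eta=\delta/6$.

*Visibility.* Fix ordering rules for both players, and let $x$ be uniform. Let $E$ be the event that $x$ is last in player 3's pool. Given the point $B_1(\tau_1)$, the two entries of that pool are independent and identically distributed. Hence $\Pr[E]\ge1/2$.

Let $\nu(x,p)$ be the probability that $x$ is last in player 2's pool, given $x$ and $B_2(\tau_3)=p$. Let $\nu(x)$ be its average over uniform $p$. This is the probability that $x$ would be last if $B_3$ were uniform and independent of $x$.

In that idealized experiment, the law of the four entries is invariant under swapping the two entries on one surface, and under swapping the two surfaces. These symmetries act transitively on the entries. Let $S=\{x:\nu(x)<2^{-8}\}$ have density $\mu$. By convexity, all four entries lie in $S$ with probability at least $\mu^4$. One of them is last, so

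$$\mu^4/4\le\Pr[x\in S\text{ and }x\text{ is last}]\le2^{-8}\mu.$$

Thus $\mu\le1/4$, and in the actual experiment

$$\mathbb E[\mathbf 1_E\,\nu(x)]\ge2^{-8}(1/2-1/4)=2^{-10}.$$

Let $\bar\nu$ be the average of $\nu(x,B_2(\tau))$ over $\tau\in R$. The event $E$ is determined by $(x,B_2,y_2)$, and $\tau_3$ is independent of these. So $x$ is last in both pools with probability $\mathbb E[\mathbf 1_E\,\bar\nu]$.

Expand $(\bar\nu-\nu(x))^2$ as an average over two independent parameters $\tau,\tau'$. When their $t$-parts and that of $\tau_2$ are linearly independent, $B_2(\tau)$ and $B_2(\tau')$ are independent and uniform given $x$, so the term has mean zero. Hence $\mathbb E[(\bar\nu-\nu(x))^2]\le2/q$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\mathbf 1_E\,\bar\nu]\ge2^{-10}-\sqrt{2/q}\ge\delta.$$

Both constructions are therefore audits, and Lemma 3 proves Theorem 2. ∎

*Proof of Corollary 1.* Valiant and Vazirani (1986) give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable. It makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. By Theorem 2, the first action of any surviving terminal history distinguishes these two outcomes. This proves (c). It also proves the "only if" part of (a), since NP ⊆ BPP implies NP = RP.

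For the converse, we show that being undominated is in NP. By the minimax theorem, $a$ is undominated at $I$ exactly when some distribution over pure profiles $s$ that reach $I$ satisfies

$$\mathbb E\,v_i(I,s_{(I\to a)})\ge\mathbb E\,v_i\big(I,(\sigma_i',s_{-i})\big)\quad\text{for all }\sigma_i'.$$

This condition depends only on the left side and on the expected opponent reach of each terminal history. By Carathéodory's theorem, polynomial support suffices. Given the support, finding the weights is a linear program with a best-response separation oracle. An NP oracle therefore lets us compute the whole final game in polynomial time, which completes (a).

For (b), suppose that such an oracle algorithm exists. Arthur sends polynomially many Valiant–Vazirani images of a formula. For each, Merlin supplies verifiable oracle answers under which the algorithm outputs Out. Merlin can always do so if the formula is unsatisfiable, and with high probability cannot if it is satisfiable. Thus coNP ⊆ AM, which collapses the polynomial hierarchy (Boppana, Håstad, and Zachos 1987). ∎

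## 4 Discussion

Freedom from dominated actions is an attainable standard for games like Hold'em, and the reason lies in their information structure. Once a player's type is fixed, the public record determines everything that the player has seen and done. A belief about the opponents can then be extended separately after each of the player's alternatives, which is what (2) requires. In the games of Theorem 2, one opponent information set follows many hidden alternatives. A belief that suits all the undominated ones must contain much of a proof of satisfiability. So unless NP = RP, no modification of CFR can drive the probability of playing an iteratively dominated action below $1/3$ in polynomial time in all three-player games.

Theorem 1 has limits. It concerns play among the computed strategies, and Proposition 2 shows why it stops there. Its running time is polynomial in the size of the tree, which is enormous in real poker. It covers abstractions that restrict bet sizes, but generally not card abstractions, which can hide public cards or lose perfect recall. It also does not show that avoiding domination is enough to win against unknown opponents.

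Three questions remain open. We do not know whether the two-player reduction can be made polynomial, or whether the use of randomness in Corollary 1 can be removed. We also do not know the complexity when all actions are public but private cards keep arriving, as in draw poker.

## References

Apt, K. R. 2004. Uniform proofs of order independence for various strategy elimination procedures. *Contributions to Theoretical Economics* **4**(1).

Arora, S., and Sudan, M. 2003. Improved low-degree testing and its applications. *Combinatorica* **23**:365–426.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**:501–555.

Boppana, R. B.; Håstad, J.; and Zachos, S. 1987. Does co-NP have short interactive proofs? *Information Processing Letters* **25**:127–132.

Bošanský, B.; Kiekintveld, C.; Lisý, V.; and Pěchouček, M. 2014. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *Journal of Artificial Intelligence Research* **51**:829–866.

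Brown, N., and Sandholm, T. 2019. Superhuman AI for multiplayer poker. *Science* **365**:885–890.

Chen, J., and Micali, S. 2013. The order independence of iterated dominance in extensive games. *Theoretical Economics* **8**:125–163.

Cheval, V.; Horn, F.; Paul, S.; and Shirmohammadi, M. 2026. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897.

Cho, I.-K., and Kreps, D. M. 1987. Signaling games and stable equilibria. *Quarterly Journal of Economics* **102**:179–221.

Chu, F., and Halpern, J. 2001. On the NP-completeness of finding an optimal strategy in games with common payoffs. *International Journal of Game Theory* **30**:99–106.

Conitzer, V., and Sandholm, T. 2005. Complexity of (iterated) dominance. In *ACM Conference on Electronic Commerce (EC)*, 88–97.

Dinur, I., and Harsha, P. 2013. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM Journal on Computing* **42**:2452–2486.

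Etessami, K. 2021. The complexity of computing a (quasi-)perfect equilibrium for an n-player extensive form game. *Games and Economic Behavior* **125**:107–140.

Ganzfried, S. 2025. Dominated actions in imperfect-information games. arXiv:2504.09716.

Gibson, R. 2012. Counterfactual regret minimization and domination in extensive-form games. Short paper, University of Alberta.

Gibson, R. 2013. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.

Goldreich, O., and Sudan, M. 2006. Locally testable codes and PCPs of almost-linear length. *Journal of the ACM* **53**:558–655.

Gur, T.; Ramnarayan, G.; and Rothblum, R. D. 2018. Relaxed locally correctable codes. In *Innovations in Theoretical Computer Science (ITCS)*.

McAleer, S.; Lanier, J.; Wang, K.; Baldi, P.; and Fox, R. 2021. XDO: A double oracle algorithm for extensive-form games. In *Advances in Neural Information Processing Systems 34 (NeurIPS)*.

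Moshkovitz, D., and Raz, R. 2010. Two-query PCP with subconstant error. *Journal of the ACM* **57**(5).

Selman, A. L. 1979. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory* **13**:55–65.

Shimoji, M., and Watson, J. 1998. Conditional dominance, rationalizability, and game forms. *Journal of Economic Theory* **83**:161–195.

Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* **47**:85–93.

Wang, Y.; Kong, D.; Bai, Y.; and Jin, C. 2023. Learning rationalizable equilibria in multiplayer games. In *International Conference on Learning Representations (ICLR)*.

Wu, J.; Xu, H.; and Yao, F. 2021. Uncoupled bandit learning towards rationalizability: Benchmarks, barriers, and algorithms. arXiv:2111.05486.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20 (NIPS)*, 905–912.
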